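# How Much Can a Fixed Letter Grading Scheme Help Students?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Micha, Sekar and Shah, a grade above a student's quality raises that quality with coefficient $\alpha_m$, and a grade below it lowers it with coefficient $\alpha_d$. Their theorems concern two evaluations and uniform letter grades. We bound what can be gained with $r$ evaluations and arbitrary fixed cutoffs, when initial qualities are uniform on $[0,1]$ and the noise has density proportional to $\exp(-|x/\sigma|^p)$ for some $p\ge2$.

If $\alpha_d/\alpha_m$ exceeds a constant depending only on $p$, no letter grading scheme raises average quality by more than $O(\sigma\log r)$. For schemes whose intervals are all wider than a large constant times $\sigma$, any ratio above $2+12p\alpha_d$ suffices. The logarithm is necessary, and so is the constant $2$: for every ratio below $2$, with a suitable $p$ and small coefficients, such a scheme gains $\Omega(\sigma r)$ for $r$ up to order $1/\sigma$.

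## 1 Introduction

A grade reports past performance, but it can also change future performance. Micha, Sekar and Shah [6] model this by letting a student's quality move toward each grade she receives, where a letter is worth the midpoint of its interval. They give conditions under which numerical scoring beats uniform letter grading over two evaluations when demotivation is the stronger effect. In their simulations the ranking reverses over many evaluations, because letters stabilize quality while numerical scores let it decline. They leave non-uniform schemes open.

It is natural to hope that better cutoffs could turn this stability into growth. Consider a student of quality $85$ whose letter covers $[80,90)$, with neighbouring letters $[79,80)$ and $[90,100]$. Five points of good luck earn her a grade ten points above her quality. Five points of bad luck earn her a grade only about five points below it. A wider upper neighbour would increase her reward further, but she would then have to climb out of that neighbour too. This leads to our question:

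> *How strong must demotivation be before no choice of cutoffs produces sustained improvement?*

**Our results.** We assume a uniform prior, a scheme that stays fixed over time, and additive noise with density proportional to $\exp(-|x/\sigma|^p)$, $p\ge2$. The case $p=2$ is normal noise.

First, if $\alpha_d\ge K(p)\,\alpha_m$, every scheme gains $O(\sigma\log r)$, whatever its cutoffs and number of letters (Theorem 2). Raising average quality by a constant then takes $e^{\Omega(1/\sigma)}$ evaluations.

Next, we consider schemes whose intervals are all wide compared with the noise, a concentration assumption in the spirit of [6]. For these, the same bound holds once $\alpha_d/\alpha_m>2+12p\alpha_d$ (Theorem 3). The proof rests on an inequality valid for every periodic partition of the line: descending through it costs at most twice as much as climbing it.

Finally, we give matching examples (Theorem 4). The order $\sigma\log r$ is attained for $1/\sigma\le r\le e^{1/\sigma}$. For every ratio below $2$, with a suitable $p$ and small coefficients, a wide scheme achieves a constant gain in $O(1/\sigma)$ evaluations. So for wide schemes and small coefficients, over this family of noise laws, the threshold between linear and exponential time is exactly $2$.

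**Related work.** The closest work is [6]. We know of no earlier bound on the long-run gain of general schemes in that model. Dubey and Geanakoplos [1] and Goel [3] design grades to elicit effort, and Liu [5] derives optimal non-uniform grades from labour-market screening. These models do not feed grades back into quality.

Directed motion from unbiased noise in an asymmetric periodic medium is the ratchet effect, surveyed by Reimann [7]. Our threshold is an analogue of a ratchet's stall force. We borrow the comparison of path costs from Freidlin and Wentzell [2], and the use of exponential potentials from drift analysis [4].

## 2 Model

**True qualities and scores.** The initial quality $q_1$ is uniform on $[0,1]$. The score in evaluation $t$ is $q_t+\varepsilon_t$. The noises $\varepsilon_t$ are independent of each other and of $q_1$, with density proportional to $\exp(-|x/\sigma|^p)$, $p\ge2$.

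**Grades.** A letter grading scheme $B$ partitions $[0,1]$ into finitely many intervals $[\ell_i,u_i)$, indexed upward, with midpoints $m_i$ and half-widths $a_i$. It maps a score in interval $i$ to $m_i$. Scores outside the scale are capped, so they receive the lowest or highest letter. A scheme is *$w$-wide* if $a_i\ge w\sigma$ for all $i$. Every scheme is $0$-wide.

**(De)motivation.** Let $\alpha_m,\alpha_d\in(0,1]$. After receiving grade $b$, a student of quality $q$ moves to
$$q'=\begin{cases}q+\alpha_m(b-q)&\text{if } b\ge q,\\ q-\alpha_d(q-b)&\text{if } b<q.\end{cases}$$
The new quality is nondecreasing in both the old quality and the noise. We call this *monotonicity*.

**Goal.** We study $\operatorname{perf}_r(B)=\mathbb E[q_r-q_1]$. Unless stated otherwise, constants may depend on $p,\alpha_m,\alpha_d,w$, but not on $\sigma$ or $r$.

## 3 Theoretical Results

In proofs we write $\alpha=\alpha_m$ and $\beta=\alpha_d$. We also measure scores in units of $\sigma$, so the scale becomes $[0,L]$ with $L=1/\sigma$. The normalizing constant of the noise is at most $2$, and $(y+z)^p\ge y^p+z^p$ for $y,z\ge0$. Hence
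$$\tfrac12e^{-(y+1)^p}\le\Pr[\varepsilon>y]\le\tfrac12e^{-y^p}\qquad(y\ge0).\tag{1}$$

A *periodic scheme* partitions the whole line into intervals, is invariant under a shift by some $P>0$, and has finitely many intervals per period. For such a scheme, $\sum_i$ denotes a sum over one period.

**Definition 1 (Rare Climbing).** Climbing is *rare at width $w$* if there is $c>0$ with the following property. In every $w$-wide scheme of period $P$, and from every starting quality, the probability that a student ever gains $P$ is at most $e^{-cP}$.

Our first result reduces arbitrary schemes to periodic ones.

**Theorem 1.** *Suppose that $\alpha_m\le\alpha_d$ and that climbing is rare at width $w$. Then there is a constant $C$ such that $\operatorname{perf}_r(B)\le C\sigma\log r$ for every $w$-wide scheme $B$ on $[0,1]$ and every $r\ge2$.*

*Proof.* Fix $q_1$. Let $\Lambda$ be the positive part of $\ell-q_1$, where $\ell$ is the lower cutoff of the best letter received before time $r$. We first bound the tail of $\Lambda$.

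Take $\lambda$ above a large constant, and put $M=\theta\lambda^{1/p}$. Here $\theta>0$ is a constant small enough that $M\le\lambda/8$ and $(4M/\alpha)^p\le c\lambda/4$. We may assume $M\ge1$. Let $A$ be the upper cutoff of the interval containing $q_1$, and let $A'$ be the first cutoff above $q_1+\lambda$. Let $E$ be the event that $\Lambda>\lambda$ and $|\varepsilon_t|\le M$ for all $t<r$.

On $E$, some score reaches $A'$. Until a score reaches $u_i$, quality is at most $\max(q_1,m_i)$. So $E$ is empty unless $A\le q_1+2M$ and all intervals between $A$ and $A'$ have half-width at most $M$. Assume these conditions, and repeat those intervals to form a scheme $\tilde B$ of period $P=A'-A\ge3\lambda/4$.

Let $\pi$ be the probability that, under $\tilde B$, a student starting at $A+M$ ever reaches $A'-M$. From there, a noise above $3M/\alpha$ raises her by at least $2M$, completing a gain of $P$. By (1), $\frac12\pi e^{-c\lambda/4}\le e^{-cP}$, and so $\pi\le2e^{-c\lambda/2}$.

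On $E$, the original student reaches $A'-M$. Consider the last time before she first does so at which her quality is at most $A+M$. At that time, start a copy at $A+M$, graded by $\tilde B$ and driven by the same noises. The schemes agree on $[A,A')$, so by monotonicity the copy also reaches $A'-M$. A union bound over this time gives $\Pr[E]\le r\pi$. Therefore, for suitable constants and all $\lambda\ge0$,
$$\Pr[\Lambda>\lambda\mid q_1]\le C_1re^{-c_1\lambda}.$$
Thus, given $q_1$, the variable $\Lambda$ is stochastically dominated by some $X\ge0$ that is independent of $q_1$ and has mean $O(\log r)$.

All grades received are at most $B(q_1+\Lambda)$. Since $\alpha\le\beta$, every update satisfies $q'\le(1-\alpha)q+\alpha b$. Hence $q_r\le(1-\xi)q_1+\xi B(q_1+\Lambda)$, where $\xi=1-(1-\alpha)^{r-1}$. The midpoint rule gives $\mathbb E B(q_1)=\mathbb E q_1$, and for $x\ge0$,
$$\mathbb E[B(q_1+x)-B(q_1)]=\frac1L\Big(\int_L^{L+x}B-\int_0^xB\Big)\le x.$$
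It follows that $\mathbb E[q_r-q_1]\le\mathbb EX=O(\log r)$. ∎

We will use Ville's inequality: a nonnegative supermartingale ever reaches $z$ times its positive initial value with probability at most $1/z$. In particular, suppose $V>0$ is nondecreasing and
$$V(q+P)=e^GV(q),\qquad\mathbb EV(q')\le V(q)\qquad\text{for all }q.\tag{2}$$
Then a student ever gains $P$ with probability at most $e^{-G}$.

The next result places no restriction on the scheme.

**Theorem 2.** *For every $p\ge2$ there is $K(p)$ such that the following holds whenever $\alpha_d\ge K(p)\alpha_m$. Every letter grading scheme satisfies $\operatorname{perf}_r(B)\le C\sigma\log r$ for all $r\ge2$, with $C$ independent of the scheme.*

*Proof.* We show that climbing is rare at width $0$. Fix a periodic scheme. In this proof, $c$ and $C$ depend only on $p$.

**The local scale.** Define the $\frac1{10}$-Lipschitz function
$$f(q)=\max\Big\{1,\ \max_j\big(a_j-\tfrac1{10}|q-m_j|\big)\Big\}.$$
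A score $s$ in interval $j$ has $f(s)\ge0.9a_j$. Hence $|B(s)-s|\le(10f(q)+|\varepsilon|)/9$ for $s=q+\varepsilon$. This gives
$$q'-q\le\tfrac{10}9\alpha\,(\varepsilon^++f(q)),\qquad\text{and}\qquad q'\le q-\beta f(q)\ \text{ if }\varepsilon\le-3f(q).\tag{3}$$

Call interval $k$ a *peak* if $f(m_k)=a_k>1$. By the triangle inequality, wherever $f>1$ the maximum defining $f$ is attained at a peak. With unions taken over peaks, let
$$\Gamma=\{f=1\}\cup\bigcup_k\big[m_k+\tfrac13a_k,\,m_k+\tfrac23a_k\big],\qquad \Gamma^+=\{f\le2\}\cup\bigcup_k\big[m_k+\tfrac13a_k,\,m_k+\tfrac56a_k\big].$$
Inside a peak, $0.9a_k\le f\le1.1a_k$. A peak therefore contributes at least $ca_k^p$ to $\int_\Gamma f^{p-1}$, and it accounts for at most $20a_k^p$ of $\int f^{p-1}$. So over one period, $\int f^{p-1}\le C\int_\Gamma f^{p-1}$. Also, by the Lipschitz property, $[q-f(q)/10,\,q]$ avoids $\Gamma$ whenever $q\notin\Gamma^+$.

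**The potential.** For a small $\theta$ and a large $H$, both depending only on $p$, set
$$W(q)=\int_0^q\Big(\frac\theta\alpha\mathbf 1_\Gamma-\frac H\beta\Big)f^{p-1},\qquad V(q)=\int_{-\infty}^qe^{W}.$$
If $\beta/\alpha$ is large enough, then $G:=W(P)\ge P$. In particular, $V$ is finite and $V(q+P)=e^GV(q)$.

Suppose an upward move from $q$ to $q'$ meets $\Gamma$ at a point $z$. Either $f(z)=1$, or $z$ lies in the marked part of a peak $k$. In the latter case the score must reach $u_k$, so $\varepsilon\ge a_k/3$. In both cases $f(z)\le1+4\varepsilon^+$. By (3) and the Lipschitz property, $f\le C(1+\varepsilon^+)$ on $[q,q']$, and $q'-q\le C\alpha(1+\varepsilon^+)$. For small $\theta$, every upward move therefore satisfies
$$W(z)-W(q)\le1+\tfrac12|\varepsilon|^p-\tfrac H\beta(z-q)\qquad(q\le z\le q').\tag{4}$$

Let $U$ and $D$ be the expected positive and negative parts of $e^{-W(q)}(V(q')-V(q))$. We show that $U\le D$, writing $f=f(q)$.

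1. *$q\in\Gamma^+$.* Either $f\le2$, or an upward move requires $\varepsilon\ge f/7$. In both cases, (3) and (4) give $U\le C\alpha f^{1-p}$. A noise below $-6$ lowers quality by at least $\beta/3$. Put $d=\alpha/(\theta f^{p-1})$, which is at most $\beta/3$ when $\beta/\alpha\ge3/\theta$. On $[q-d,q]$ we have $W\ge W(q)-2^{p-1}$. Hence $D\ge cd$, and this exceeds $U$ for small $\theta$.

2. *$q\notin\Gamma^+$.* By (4), $U\le C\beta/H$. With probability at least $\frac12e^{-(4f)^p}$, the student falls across $[q-\beta f/10,\,q]$. This segment avoids $\Gamma$, so $W\ge W(q)+cHf^p$ on its lower half. For large $H$ we obtain $D\ge\beta/40\ge U$.

Thus (2) holds with $G\ge P$, and Theorem 1 applies. ∎

We did not optimize $K(p)$. For wide schemes, a finer argument identifies the right constant.

**Theorem 3.** *Suppose that $\alpha_d/\alpha_m>2+12p\,\alpha_d$. Then there are $w$ and $C$ such that every $w$-wide scheme satisfies $\operatorname{perf}_r(B)\le C\sigma\log r$ for all $r\ge2$.*

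Before the proof, we introduce two costs for a periodic scheme. By (1), it is natural to charge $|\varepsilon|^p$ for a noise $\varepsilon$. A student at $u_i-x$ needs noise $y=x+\ell_k-u_i$ to receive a higher letter $k$, and she then rises by $\alpha(y+a_k)$. We define the *climbing cost* $R_i$ by
$$\rho_i(x)=\min_{k>i}\frac{y^p}{y+a_k},\qquad R_i=\int_0^{a_i}\rho_i(x)\,dx.$$
The *exit cost* $D_i$ is the infimum of $\sum_t|\varepsilon_t|^p$ over finite noise sequences that take a student from $m_i$ to $\ell_i$ or below. Lemma 2 in Appendix A shows that students drift downward when $\sum_iR_i/\alpha$ exceeds $\sum_iD_i$ by a margin.

The difficulty is that a very wide interval makes climbing cheap in many narrower intervals below it. We charge these discounts to the wide interval, and show that its own climbing cost can pay for them.

*Proof of Theorem 3.* Fix a periodic scheme. For $0<x\le a_j$, let $g=g_j(x)$ be the gap between interval $j$ and the nearest lower interval of half-width at least $x$. Define
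$$\delta_j(x)=\min\Big\{x^{p-1},\ \frac{(x+g)^p}{2x+g}\Big\},\qquad\Delta=\sum_j\int_0^{a_j}\delta_j,\qquad S=\sum_ja_j^p.$$
The gap $g$ is nondecreasing in $x$, and the second expression increases in both $x$ and $g$. So $\delta_j$ is nondecreasing and at least $x^{p-1}/2$. When the second expression is the smaller one, $(x+g)^2\le x(2x+g)$, and so $g\le x$.

Apply Lemma 1 with $(y,v)=(x,x)$ or $(x+g,\,2x+g)$, according to which expression is smaller. We get
$$\sum_jD_j\le\Delta/\beta+3S,\qquad\Delta\ge S/(2p).\tag{5}$$
The main step is to prove that
$$\sum_iR_i\ge\Delta/2.\tag{6}$$

**Pairing and charging.** For $0<x\le a_i$, let $j=j(i,x)$ be the next interval above $i$ of half-width at least $x$. For each $x$, the map $i\mapsto j$ permutes such intervals modulo the period. Hence $\Delta=\sum_i\int_0^{a_i}\delta_{j(i,x)}(x)\,dx$.

Let $k$ be the lowest minimizer in $\rho_i(x)$, and let $y$ be the corresponding noise. Define the charge $b_i$ and the surplus $e_i$ by
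$$b_i(x)=y^p\Big(\frac1{3y}-\frac1{y+a_k}\Big)^+,\qquad e_i(x)=\rho_i(x)+b_i(x)-\tfrac12\delta_j(x).$$
The charge vanishes unless $y<a_k/2$. For fixed $k$, the value of $y$ determines the position $u_i-x$. So the total charge attributed to $k$ is at most
$$a_k^p\int_0^{1/2}y^{p-2}\Big(\frac y3-\frac{y^2}{1+y}\Big)dy\le2^{2-p}\Big(\frac5{12}-\ln\frac32\Big)a_k^p<0.0113\cdot2^{2-p}a_k^p.$$
To prove (6), it now suffices to show that $\int_0^{a_i}e_i\ge0.0113\cdot2^{2-p}a_i^p$ for each $i$. By homogeneity, assume $a_i=1$.

**Analyzing $k\ge j$.** Here $y\ge x+g_j(x)$, so $\delta_j(x)\le\min\{x^{p-1},\,y^p/(y+x)\}$. Also $\rho_i(x)+b_i(x)\ge y^{p-1}/3$. Put $z=y/x\ge1$.

- If $z\ge21/13$, then $e_i(x)\ge x^{p-1}(z/3-1/2)\ge x^{p-1}/26$.
- If $z\le21/13$, then $e_i(x)\ge x^{p-1}\frac{z(2-z)}{6(z+1)}$. This fraction decreases on $[1,2]$ and equals $105/2652>1/26$ at $z=21/13$.

In both cases,
$$e_i(x)\ge x^{p-1}/26.\tag{7}$$

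**Analyzing $k<j$.** Here $a_k<x$. Put $h=\ell_k-u_i$ and $n_k=(a_k-h)^+<x$. Since $y=x+h$,
$$\frac{y^2}{y+a_k}\ge\frac{x(x+2h)}{x+2h+n_k}\ge\frac{x^2}{x+n_k}.$$
Thus $\rho_i(x)\ge x^p/(x+n_k)$. Using $\delta_j(x)\le x^{p-1}$, we get
$$e_i(x)\ge\frac{x^{p-1}(x-n_k)}{2(x+n_k)}\ge\frac{x^{p-2}(x-n_k)}4.\tag{8}$$

**Combining the cases.** By (7) and (8), $e_i\ge0$ everywhere. For $x\in[\frac12,1]$, they give $e_i(x)\ge2^{2-p}x/26$ unless $k<j$ and $n_k>1/3$.

At most one interval $k>i$ has both $a_k\le1$ and $n_k>1/3$. Indeed, a second one would lie at a gap greater than $2/3$ from interval $i$, and would need half-width greater than $1$. The shortfall caused by this single interval is at most $2^{2-p}\int_0^\infty(\frac1{26}-\frac t4)^+dt=2^{2-p}/338$. Therefore
$$\int_0^1e_i\ge2^{2-p}\Big(\frac3{208}-\frac1{338}\Big)=2^{2-p}\cdot\frac{31}{2704}>0.0114\cdot2^{2-p},$$
which proves (6).

The hypothesis of the theorem says that $\frac1{2\alpha}-\frac1\beta>6p$. Define $\eta>0$ by $\frac1{2\alpha}-\frac1\beta=2p(3+2\eta)$, and take $w\ge1$ from Lemma 2. For a $w$-wide scheme, (5) and (6) give
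$$\sum_i\big(R_i/\alpha-D_i-\eta a_i^p\big)\ge\Big(\frac1{2\alpha}-\frac1\beta\Big)\Delta-(3+\eta)S\ge\eta S\ge\eta P/2.$$
By Lemma 2(a), climbing is rare at width $w$, and Theorem 1 applies. ∎

Finally, we show that neither the constant $2$ nor the logarithm can be improved.

**Theorem 4.**

*(a) For every $\kappa\in(1,2)$ there are $p\ge2$ and $\beta_0>0$ with the following property. If $\alpha_d\le\min\{\beta_0,\kappa\alpha_m\}$ and $w\ge1$, then there are $c,C>0$ such that, for all small $\sigma$, some $w$-wide scheme has $\operatorname{perf}_r(B)\ge c\sigma r$ whenever $C\le r\le c/\sigma$.*

*(b) For all $p\ge2$, $\alpha_m\le\alpha_d$ and $w\ge1$, there is $c>0$ such that, for all small $\sigma$ and each $r\in[1/\sigma,e^{1/\sigma}]$, some $w$-wide scheme has $\operatorname{perf}_r(B)\ge c\sigma\log r$.*

*Proof.* (a) Choose $\mu\in(0,1)$ and $n\ge2$ such that $\nu=\mu^{n-1}$ satisfies $\kappa(1+\nu)<1+\mu$. Consider the periodic scheme whose half-widths, read upward, repeat the pattern $b,\mu b,\dots,\nu b$. We apply the lemmas to its mirror image under $q\mapsto-q$. Mirroring exchanges $\alpha$ with $\beta$, and upward with downward. Below, $R_i$ and $D_i$ are the costs in the mirror image, while directions refer to the original scheme.

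The upper neighbour of interval $i$ has half-width at least $\mu a_i$. Lemma 1 with $(y,v)=(x,\,x+\mu a_i)$ gives
$$D_i\le\Big(\frac1{\alpha p(1+\mu)}+3\Big)a_i^p.$$

Now consider the widest interval, scaled so that $b=1$. Its lower neighbour offers the ratio $x^p/(x+\nu)\ge x^p/(1+\nu)$. Any farther interval offers at least
$$\frac{(x+2\nu)^p}{x+2\nu+1}\ge\frac{(1+2\nu)^px^p}{2(1+\nu)},$$
which is also at least $x^p/(1+\nu)$ for large $p$. So this interval has $R_i\ge b^p/((p+1)(1+\nu))$.

With $\eta=1$, the quantity $G$ of Lemma 2 therefore satisfies
$$\frac{\beta G}{b^p}\ge\frac1{(p+1)(1+\nu)}-\frac1{1-\mu^p}\Big(\frac\kappa{p(1+\mu)}+4\beta\Big).$$
The right side is positive if we first take $p$ large and then $\beta_0$ small. Choose $b$ large enough that the scheme is $w$-wide and Lemma 2 applies. By Lemma 2(b), $\mathbb E[q_r-q_1]\ge c_1r-C_1$ on the line, from every starting quality.

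On $[0,L]$, use the same cutoffs, with one at $0$, and merge the last incomplete interval with its predecessor. Put $X=\sum_{t<r}(|\varepsilon_t|+2b)$. The trajectories on the line and on $[0,L]$ coincide unless $q_1$ is within $X+4b$ of an end of the scale. They never differ by more than $2X$. The expected gain on $[0,L]$ is thus at least $c_1r-C_1-O(r^2/L)$, which proves (a).

(b) Place $k=\lfloor c_1\log r\rfloor$ intervals of half-width $w$ at the bottom of $[0,L]$, and give the rest of the scale a single letter. Take $c_1$ small enough that $2kw\le\alpha L/4$.

A noise above $2w$ either earns the top letter or raises quality by at least $\alpha w$. So $\lceil2k/\alpha\rceil$ consecutive such noises earn the top letter. For small $c_1$, such a run has probability at least $r^{-1/2}$. Hence the top letter is earned by time $r/2$, except with probability $e^{-\Omega(\sqrt r/\log r)}=o(1/L)$.

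The student's quality is then at least $\alpha L/2$. She receives the top letter in all later evaluations unless some noise is below $-\alpha L/4$, which has probability at most $re^{-(\alpha L/4)^p}=o(1/L)$. Otherwise she ends within $L(1-\alpha)^{r/2-1}=o(1)$ of the top midpoint $L/2+kw$. The expected gain is at least $kw-o(1)$. ∎

## 4 Discussion

Under our assumptions, optimizing a fixed scheme cannot produce sustained growth once demotivation is strong enough. The constants in our bounds are poor, so the results describe rates and do not recommend particular cutoffs.

**Narrow intervals.** For unrestricted schemes we obtain only the constant $K(p)$. We do not know whether intervals comparable to the noise can push the threshold above $2$.

**Normal noise and large coefficients.** Theorem 4(a) chooses $p$ according to $\kappa$, so it does not determine the threshold for normal noise alone. For wide schemes, Theorem 3 bounds that threshold by $2+24\alpha_d$. We also do not know whether the term $12p\alpha_d$ can be removed.

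**Changing schemes.** Our bounds use the same cutoffs in every evaluation. They do not apply to an instructor who moves the cutoffs over time.

## A Useful Lemmas

Both lemmas concern periodic schemes with $\sigma=1$ and arbitrary $\alpha,\beta\in(0,1]$.

**Lemma 1.** *Let $\delta$ be nondecreasing on $(0,a_i]$. Suppose that for each $x\in(0,a_i]$ there are $y(x)\ge x$ and $v(x)\in(0,3a_i]$ with $y(x)^p=\delta(x)v(x)$, such that every score below $\ell_i+x-y(x)$ receives a grade of at most $\ell_i+x-v(x)$. Then*
$$D_i\le\frac1\beta\int_0^{a_i}\delta+3a_i\delta(a_i).$$

*Proof.* Put $x_0=a_i$ and $x_{t+1}=x_t-\beta v(x_t)$ while $x_t>0$. Use noises just below $-y(x_0),-y(x_1),\dots$. By monotonicity, the student is at or below $\ell_i+x_t$ after $t$ steps. While she is above $\ell_i$, each step lowers her by at least $\beta a_{i-1}$, so she exits after finitely many steps. Setting $\delta=0$ on $(-\infty,0]$, we get
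$$D_i\le\sum_t\delta(x_{t+1})v(x_t)+\sum_t\big(\delta(x_t)-\delta(x_{t+1})\big)v(x_t).$$
The first sum is $1/\beta$ times a lower Riemann sum for $\int_0^{a_i}\delta$. The second is at most $3a_i\delta(a_i)$ by telescoping. ∎

**Lemma 2.** *For every $\eta>0$ there is $w\ge1$ such that the following holds for each $w$-wide scheme of period $P$ with*
$$G:=\sum_i\big(R_i/\alpha-D_i-\eta a_i^p\big)>0.$$

*(a) From any starting quality, the probability of ever gaining $P$ is at most $e^{-G}$.*

*(b) From any starting quality, $\mathbb E[q_r-q_1]\le C-cr$, where $c,C>0$ may depend on the scheme.*

*Proof.* All $o(\cdot)$ terms are uniform over schemes as $w\to\infty$. We have $\rho_i\le a_i^{p-1}$, so $R_i\le a_i^p$. Lemma 1 with $y=v=x$ gives $D_i=O(a_i^p)$.

**A grid.** For each interval $i$, take an exit sequence of cost at most $D_i+1$, making these choices periodically. By monotonicity, we may delete steps that do not lower quality and stop at the first exit. This leaves noises $-y_1,\dots,-y_n$ and positions
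$$m_i=x_0>\dots>x_{n-1}>\ell_i\ge x_n.$$
Each step awards a lower letter and so descends by at least $\beta w$. Hence $n=O(a_i)$.

Take as grid points the numbers $x_t+1$ for $t<n$, together with a subdivision of $[m_i+1,u_i+1]$ into $O(a_i)$ pieces of length at most $\beta$. List all grid points in increasing order as $(z_k)_{k\in\mathbb Z}$.

From $x_{t-1}+1$, a noise below $-y_t-1$ leads to the preceding grid point or lower. From a subdivision point above $m_i+1$, a noise below $-1$ does the same. By (1), there are numbers $d_k\ge0$ such that a student at $z_k$ moves to $z_{k-1}$ or lower with probability at least $e^{-d_k}$. By Minkowski's inequality, their total for interval $i$ is at most
$$\sum_t(y_t+2)^p+O(a_i)\le D_i+o(a_i^p).$$

**Upward moves.** Let $\rho(z)=\rho_i(u_i-z)$ for $z\in[m_i+1,u_i)$, and let $\rho=0$ elsewhere. Put
$$\phi_k=\frac1{\alpha+1/w}\int_{z_k}^{z_{k+1}}\rho.$$
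These numbers total $R_i/\alpha-o(a_i^p)$ for interval $i$.

Suppose that a student moves from $z_k$ to above $z_j$, where $j\ge k$, on receiving letter $h$. Then $z_{j+1}\le m_h+1$. If $z_k\ge\ell_h$, then $\phi_k=\dots=\phi_j=0$.

Otherwise put $y=\ell_h-z_k$, so that $\varepsilon\ge y$. Since $t^p/(t+a_h)$ increases in $t$, we have $\rho\le y^p/(y+a_h)$ on $[z_k,z_{j+1})$. Also $z_j-z_k\le\alpha(y+a_h)$. The last piece $[z_j,z_{j+1})$ either has $\rho=0$ or has length at most $1\le(y+a_h)/w$. Hence $\phi_k+\dots+\phi_j\le y^p$. In either case, (1) gives
$$\Pr[q'>z_j\mid q=z_k]\le e^{-(\phi_k+\dots+\phi_j)}.$$

**The potential.** For large $w$, the sum of $\phi_k-d_k-2$ over a period is at least $G$. Choose $\gamma\ge2$ so that the sum of $\phi_k-d_k-\gamma$ over a period equals $G$. Define
$$\omega_0=1,\qquad\omega_j=\omega_{j-1}e^{\phi_j-d_j-\gamma},\qquad V(q)=\sum_{j:\,z_j<q}\omega_j.$$
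Then $V$ is finite and nondecreasing, and $V(q+P)=e^GV(q)$.

For $q\in(z_{k-1},z_k]$ we have $V(q)=V(z_k)$. By monotonicity,
$$\begin{aligned}\mathbb EV(q')-V(q)&\le-\omega_{k-1}e^{-d_k}+\sum_{j\ge k}\omega_je^{-(\phi_k+\dots+\phi_j)}\\&\le\omega_{k-1}e^{-d_k}\Big(-1+\sum_{t\ge1}e^{-2t}\Big)\le-\tfrac12\omega_{k-1}e^{-d_k}.\end{aligned}$$
Thus (2) holds, which proves (a).

By periodicity, the same bound gives $\mathbb EV(q')\le e^{-c_0}V(q)$ for some $c_0>0$. Jensen's inequality then yields $\mathbb E\log V(q_r)\le\log V(q_1)-c_0(r-1)$. Since $\log V(q)-Gq/P$ is bounded, (b) follows. ∎
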